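# Choosing the Number of Averaging Steps in a Distributed Observer from a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time distributed observer of Wang, Liu, Morse and Anderson performs $q$ steps of projected averaging between measurements. It is determined, up to constants, how large $q$ must be in the worst case if it is chosen from the spectral gap $\gamma$ of the projected averaging matrix. The plant is jointly observable, and the $m$ agents' neighbor graph is strongly connected and constant between measurements. Let $d$ bound the sum of the dimensions of the agents' unobservable spaces, and let $\ell\ge1$ bound the logarithm of the ratio of the plant's gain on these spaces to the desired rate. For each fixed graph and $d\ge m$, the best valid rule is $q\asymp(\ell+d^{\alpha}\ell^{1-\alpha})/\gamma$, with constants depending only on $m$. Here $\alpha\pi/2$ is the essential phase of the graph's Laplacian, so the dimension drops out exactly when the graph is undirected. For $m\ge3$ and switching graphs, with $\gamma$ their smallest gap, the same rule holds with $\alpha=1-2/m$ and an absolute constant. Two oppositely directed rings show that this rule is sharp.

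## I. Introduction

Estimating the state of a linear system whose outputs are spread over a network is by now well understood when the network is fixed [2], [3], and several solutions are available when it is not [1], [4], [5]. Among the simplest is the observer of [1]. Each of $m$ agents handles the part of the state it can observe by spectrum assignment. It handles the rest by averaging with its neighbors $q$ times between measurements, projecting each correction onto its own unobservable space.

The two halves of this design are tuned differently. The first is tuned with eigenvalues. The second is tuned in [1] by computing norms of powers of a projected averaging matrix $B$, which is known to have spectral radius less than one. The later paper [4] also establishes that all sufficiently large $q$ work. It is natural to ask whether eigenvalues suffice for the second half too: *if the spectral gap $\gamma=1-\rho(B)$ is known, how many averaging steps are enough?* We have not found this question in the literature. Recent work on Jordan form designs [6] and on commuting couplings under switching [7] concerns other observers.

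Suppose $B$ has at most $d$ rows and the averaging must attenuate by a factor $e^{-\ell}$, with $\ell\geq1$. If $B$ were symmetric, $\ell/\gamma$ steps would do. Since $B$ is power bounded, estimates of the type developed by Szehr, Reeb and Wolf [9] show that $O((\ell+d)/\gamma)$ steps do. We show that for strongly connected graphs, and in the worst case over jointly observable plants, the answer is a fractional power lying between these two:
$$q\asymp \frac{\ell+d^{\alpha}\ell^{1-\alpha}}{\gamma}.$$
For a fixed graph and $d\ge m$, the exponent $\alpha$ is $2/\pi$ times the essential phase of the Laplacian, and the constants depend on $m$. For switching graphs on $m\ge3$ vertices the worst exponent is $1-2/m$, and the constants are absolute.

The effect is visible in the observer itself. For $m\ge 3$ there is an $n$-dimensional plant which is tracked with $q=1$ on a directed ring and also on the reversed ring. When the two rings alternate, the observer diverges for every $q\le n^{1-2/m}/30$. The same exponent gives a sharp comparison between the norm and the spectral radius of a product of $m\geq 3$ orthogonal projections.

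Several of the tools are borrowed. The essential phase is due to Qiu, Wang, Mao and Chen [11]. Bounding such angles by cycle lengths goes back to Dmitriev and Dynkin; see [12], [13]. Blaschke products are standard in spectral estimates [9], [10], and the link between the opening of a sector and a growth exponent is classical [14]. Fractional powers are familiar test cases in this setting [15]. Stolz angles have been used for products of projections, for instance in [16]. The contributions here are the sharp dependence on $d$ and $\ell$, and the construction of unobservable spaces which attain it.

The problem is formulated and the results are stated in §II. The numerical range of $B$ is located in §III. Sufficient values of $q$ are derived in §IV, and plants which need them are constructed in §V. Products of projections are treated in §VI.

### A. Numerical Ranges

A prime denotes transpose, $\rho$ denotes spectral radius, and $\imath=\sqrt{-1}$. For $0\le\phi<\pi/2$, let $\Sigma_\phi$ be the convex cone consisting of $0$ and all complex $w$ with $|\arg w|\le\phi$.

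For $R$ positive definite, $\|\cdot\|_R$ is the matrix norm induced by $\sqrt{x^*Rx}$. The corresponding numerical range of a matrix $M$ is $\mathcal W=\{x^*RMx:x^*Rx=1\}$. This compact set contains the spectrum of $M$, and
$$\|(\zeta I-M)^{-1}\|_R\le 1/\operatorname{dist}(\zeta,\mathcal W),\qquad \zeta\notin\mathcal W. \tag{1}$$

## II. Problem

Agents $1,\dots,m$, with $m\ge2$, sense the outputs of
$$x(\tau+1)=Ax(\tau),\qquad y_i(\tau)=C_ix(\tau),\qquad x\in\mathbb R^n .$$
Let $\mathcal V_i$ be the unobservable space of $(C_i,A)$. The system is assumed jointly observable, that is, $\bigcap_i\mathcal V_i=0$. Let $V_i$ be an orthonormal basis matrix for $\mathcal V_i$, let $P_i=V_iV_i'$, and define $A_i$ by $AV_i=V_iA_i$. Write $V$ and $\tilde A$ for the block diagonal matrices formed from the $V_i$ and the $A_i$. Set $\bar n=\sum_i\dim\mathcal V_i$, and assume $\bar n\geq1$.

Throughout, a *graph* is a strongly connected directed graph $\mathbb N$ on the agents, in which each agent is its own neighbor. It is *undirected* if the neighbor relation is symmetric. If $\mathcal N_i$ is the set of agent $i$'s neighbors, the stochastic matrix $S=[s_{ij}]$ has $s_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$ and $s_{ij}=0$ otherwise. The graph may change only at the measurement times.

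### A. The Observer and Its Error Model

The estimator of [1] for agent $i$ starts from $z_i(0,\tau)=x_i(\tau)$ and computes
$$z_i(k,\tau)=(I-P_i)z_i(k-1,\tau)+P_i\sum_j s_{ij}(\tau)z_j(k-1,\tau),\qquad 1\le k\le q,$$
$$x_i(\tau+1)=(A+K_iC_i)z_i(q,\tau)-K_iy_i(\tau).$$
For a graph $\mathbb N$, let
$$B=B_{\mathbb N}=V'(S\otimes I_n)V .$$
This is the $\bar n\times\bar n$ matrix with blocks $s_{ij}V_i'V_j$.

Two facts from [1, §IV] will be used. First, $\rho(B)<1$. Second, a constant change of coordinates makes the error system block triangular. One diagonal block is constant, with spectrum assignable by the $K_i$. The other is $\tilde AB_{\mathbb N(\tau)}^q$, and it governs errors starting in $\mathcal V_1\oplus\dots\oplus\mathcal V_m$, whatever the $K_i$.

Fix a rate $\lambda\in(0,1)$, and give the first block spectral radius less than $\lambda$. For a nonempty set $\mathcal G$ of graphs, say that a positive integer $q$ *works* if the errors are $O(\lambda^\tau)$ for every initial state and every sequence of graphs in $\mathcal G$. Otherwise $q$ *fails*.

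An unsubscripted $\|\cdot\|$ is the mixed matrix norm of [8], $\|M\|=\max_i\sum_j\|M_{ij}\|_2$. It is submultiplicative, $\|B\|\le1$, and $\|\tilde A\|=\|\tilde A\|_2$. Consequently $q$ works if
$$\|\tilde A\|\le\lambda e^{\ell}\quad\text{and}\quad\|B_{\mathbb N}^q\|\le e^{-\ell}\ \text{ for all }\mathbb N\in\mathcal G. \tag{2}$$

### B. The Best Spectral Rule

Let $\gamma=1-\max_{\mathbb N\in\mathcal G}\rho(B_{\mathbb N})$. For a positive integer $d$ and real $\ell\geq1$, define
$$\Gamma(\mathcal G,d,\ell)=\sup\{\gamma q:\ q\text{ fails}\}.$$
The supremum is over all jointly observable systems with $\bar n\le d$ and all $\lambda\in(0,1)$ with $\|\tilde A\|\le\lambda e^\ell$. Thus $\Gamma$ is the least number for which "take any $q>\Gamma/\gamma$" is a correct design rule.

Let $p$ be the positive probability vector with $p'S=p'$. Set $\Pi=\operatorname{diag}\{p_1,\dots,p_m\}$ and $L=\Pi(I-S)$. The *essential phase* $\phi(\mathbb N)$ is the least $\phi$ such that $u^*Lu\in\Sigma_\phi$ for all $u\in\mathbb C^m$; see [11, Lemma 7.3]. Put
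$$\alpha(\mathbb N)=2\phi(\mathbb N)/\pi .$$
It will be seen that $0\le\alpha(\mathbb N)\le1-2/m$, and that $\alpha(\mathbb N)=0$ exactly for undirected graphs.

**Theorem 1.** *For each $m\ge2$ there is a constant $c_m$ such that for every graph $\mathbb N$ on $m$ vertices, every $d\ge m$ and every $\ell\ge1$,*
$$\frac{1}{9m}\left(\ell+d^\alpha\ell^{1-\alpha}\right)\le\Gamma(\{\mathbb N\},d,\ell)\le c_m\left(\ell+d^\alpha\ell^{1-\alpha}\right),\qquad\alpha=\alpha(\mathbb N).$$
*The upper bound also holds for any set $\mathcal G$, with $\alpha=\max_{\mathbb N\in\mathcal G}\alpha(\mathbb N)$.*

The *forward ring* is the graph with $\mathcal N_i=\{i,i-1\}$, and the *reversed ring* is the graph with $\mathcal N_i=\{i,i+1\}$. Labels are taken modulo $m$.

**Theorem 2.** *There is an absolute constant $c$ such that for all $m\ge3$, $d\ge1$, $\ell\ge1$ and all $\mathcal G$,*
$$\Gamma(\mathcal G,d,\ell)\le c\left(\ell+d^{1-2/m}\ell^{2/m}\right).$$
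*If $\mathcal G$ consists of the two rings, then*
$$\Gamma(\mathcal G,d,\ell)\ge \tfrac1{52}\left(\ell+d^{1-2/m}\ell^{2/m}\right).$$
*This lower bound is realized by a system for which $A$ is a multiple of the identity and $\gamma=1/2$.*

## III. The Numerical Range

Let $R=V'(\Pi\otimes I_n)V$, the Lyapunov matrix of [1]. Its diagonal blocks are $p_iI$. If $j\in\mathcal N_i$, then $p_j\ge p_is_{ij}\ge p_i/m$. Strong connectivity therefore gives $p_j/p_i\le m^{m-1}$ for all $i,j$. Since $\|M_{ij}\|_2\le\sqrt{p_j/p_i}\,\|M\|_R$,
$$\|M\|\le m^m\|M\|_R. \tag{3}$$
From now on $\mathcal W$ is the numerical range of $B$ with respect to $R$.

**Lemma 1.**

1. *$\phi(\mathbb N)\le\pi/2-\pi/m$, with equality for the rings. Moreover, $\phi(\mathbb N)=0$ if and only if $\mathbb N$ is undirected.*
2. *There is a vector $u$ with $u^*Lu=e^{\imath\phi(\mathbb N)}$.*
3. *If $z\in\mathcal W$, then $1-z\in\Sigma_{\phi(\mathbb N)}$ and $|1-z|\le\frac{m^2}{2}(1-|z|)$.*

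**Proof of Lemma 1:** The $i$th row and the $i$th column of $\Pi S$ both sum to $p_i$. Thus $\Pi S$ is a circulation, and so is a nonnegative combination of directed cycles. Accordingly, $L$ is a nonnegative combination of matrices $I-Z$, each supported on a cycle of some length $k\le m$, with $Z$ the cyclic shift. Such a matrix is normal, and for $k\geq2$ its eigenvalues $1-e^{2\pi\imath j/k}$ lie in $\Sigma_{\pi/2-\pi/k}$. Self-arcs contribute zero. This proves the inequality. A ring has only one such term, with $k=m$, so equality holds for it.

The phase is zero exactly when $L$ is symmetric, that is, when $p_is_{ij}=p_js_{ji}$ for all $i,j$. This forces $\mathbb N$ to be undirected. Conversely, it holds for undirected graphs because $p_i$ is then proportional to $|\mathcal N_i|$.

Next, $L\mathbf 1=L'\mathbf 1=0$ and $\operatorname{Re}u^*Lu=\frac12\sum_{i,j}p_is_{ij}|u_i-u_j|^2$. Hence $|\arg u^*Lu|$ attains its maximum on the unit sphere of $\mathbf 1^\perp$. Scaling $u$, and conjugating it if necessary, gives statement 2.

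Now let $z=x^*RBx$ with $x^*Rx=1$, and set $y=Vx$. Because $RV'=V'(\Pi\otimes I)$, we have $1-z=y^*(L\otimes I)y$. This is a sum of $n$ numbers of the form $u^*Lu$, so it lies in $\Sigma_{\phi(\mathbb N)}$.

The matrix $(mS-I)/(m-1)$ is stochastic with stationary vector $p$. By convexity it is a contraction in $\|\cdot\|_\Pi$, so $|z-1/m|\le1-1/m$. With $v=1-z$, this reads $|v|^2\le2(1-1/m)\operatorname{Re}v$. Therefore
$$2(1-|z|)\ge1-|z|^2=2\operatorname{Re}v-|v|^2\ge\frac2m\operatorname{Re}v\ge\frac2m\sin\frac{\pi}{m}\,|v|\ge\frac4{m^2}|v|.\qquad\blacksquare$$

## IV. Choosing $q$

In this section the graph is fixed, $\bar n\le d$, and $\gamma\in(0,1]$ is any number with $\rho(B)\le1-\gamma$. Two estimates are needed, one in each of the norms used in [1].

### A. Mixed Matrix Norm

The first estimate uses only $\|B\|\le1$. It is of the known type [9], and a proof is included for completeness.

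**Lemma 2.** *For all $q$, $\|B^q\|\le e^{2d-\gamma q/4}$.*

**Proof of Lemma 2:** Let $s=\lceil1/\gamma\rceil\le2/\gamma$ and $M=B^s$. Then $\|M\|\le1$, and the eigenvalues $\mu_1,\dots,\mu_{\bar n}$ of $M$ have modulus at most $\varrho=e^{-1}$. Newton's interpolation formula and the Cayley–Hamilton theorem give
$$M^k=\sum_{j=0}^{\bar n-1}h_j\prod_{i=1}^{j}(M-\mu_iI).$$
Here $h_j$ is the sum of the $\binom kj$ monomials of degree $k-j$ in $\mu_1,\dots,\mu_{j+1}$, and $h_j=0$ if $j>k$. Hence
$$\|M^k\|\le\sum_{j<d}\binom kj\varrho^{k-j}(1+\varrho)^j\le6^{d-1}\left(\varrho+\frac{1+\varrho}6\right)^k\le6^{d-1}e^{-k/2}.$$
Take $k=\lfloor q/s\rfloor\ge\gamma q/2-1$ and use $\|B^q\|\le\|M^k\|$. $\blacksquare$

### B. Weighted Two-Norm

The second estimate exploits the corner of $\mathcal W$ at $1$. Near a corner of opening $\alpha\pi$, each eigenvalue has only a small effect on the resolvent.

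**Lemma 3.** *Suppose that $0<\alpha<1$, $\alpha\ge\alpha(\mathbb N)$ and $0<\eta\le\gamma/(2m^4)$. Set $\beta=1/\alpha$ and $E=12d(2m^2)^{\beta-1}(\eta/\gamma)^\beta$. Then*
$$\|B^q\|_R\le\frac{4m^4}{\alpha^2(q+1)\eta}\,e^{2E-q\eta}.$$

**Proof of Lemma 3:** Let $\phi=\alpha\pi/2$, so that $\sin\phi\ge\alpha$. Let $\Omega=\{\zeta:\operatorname{dist}(\zeta,\mathcal W)<\alpha\eta\}$, and write $w=1+\eta-\zeta$.

If $\zeta$ is in the closure of $\Omega$ and $z\in\mathcal W$ is nearest to it, then $w=(1-z)+(\eta+z-\zeta)$. Both summands lie in $\Sigma_\phi$, and $\operatorname{Re}w>0$. Thus $\xi=w^\beta$ is analytic near the closure of $\Omega$, and $\operatorname{Re}\xi\ge0$ on that closure.

Let $\xi_1,\dots,\xi_{\bar n}$ be the values of $\xi$ at the eigenvalues of $B$, repeated according to algebraic multiplicity. At an eigenvalue, $w$ is interior to $\Sigma_\phi$ and $\operatorname{Re}w\ge\gamma$. Hence $\operatorname{Re}\xi_k>0$ and $|\xi_k|\ge\gamma^\beta$. Define
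$$b(\zeta)=\prod_{k=1}^{\bar n}\frac{\xi-\xi_k}{\xi+\bar\xi_k}.$$
Then $|b|\le1$ on the closure of $\Omega$, and $b(\zeta)(\zeta I-B)^{-1}$ has only removable singularities in $\Omega$. By (1) and the maximum principle,
$$\|(\zeta I-B)^{-1}\|_R\le\frac1{\alpha\eta\,|b(\zeta)|},\qquad\zeta\in\Omega,\ b(\zeta)\ne0. \tag{4}$$

Now let $|\zeta|=1-\eta$, and put $\delta=\max\{\eta,\operatorname{dist}(\zeta,\mathcal W)\}$. A nearest point $z\in\mathcal W$ satisfies $1-|z|\le2\delta$. Lemma 1 gives $|1-\zeta|\le(m^2+1)\delta$, and so
$$|1-\zeta|\le2m^2\delta,\qquad|w|\le2m^2\delta. \tag{5}$$
We claim that
$$\|(\zeta I-B)^{-1}\|_R\le\frac{e^E}{\alpha\delta}. \tag{6}$$
If $\zeta\notin\Omega$, then $\operatorname{dist}(\zeta,\mathcal W)\ge\alpha\delta$, and (6) follows from (1).

If $\zeta\in\Omega$, then $\delta=\eta$. By (5), $|w|\le\gamma/2$, whence $|\xi-\xi_k|\ge\gamma^\beta/2$. Also,
$$\operatorname{Re}w=\eta+\tfrac12\left(1-|\zeta|^2+|1-\zeta|^2\right)\le2\eta+2m^4\eta^2\le3\eta .$$
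Since $|\arg w|\le\beta|\arg w|\le\pi/2$,
$$\operatorname{Re}\xi\le|w|^{\beta-1}\operatorname{Re}w\le3(2m^2)^{\beta-1}\eta^\beta .$$
Moreover, $|\xi+\bar\xi_k|=|\bar\xi+\xi_k|\le|\xi-\xi_k|+2\operatorname{Re}\xi$. Each factor of $1/|b(\zeta)|$ is therefore at most $1+E/d$. Thus $1/|b(\zeta)|\le e^E$, and (6) follows from (4).

By (5) and (6), the resolvent has norm at most $2m^2e^E/(\alpha|1-\zeta|)$ on the circle $|\zeta|=1-\eta$. This circle encloses the spectrum of $B$, so
$$(q+1)B^q=\frac1{2\pi\imath}\oint\zeta^{q+1}(\zeta I-B)^{-2}\,d\zeta .$$
The mean of $|1-\zeta|^{-2}$ over the circle is $1/(1-(1-\eta)^2)\le1/\eta$, and $|\zeta|^{q+1}\le e^{-q\eta}$. The lemma follows. $\blacksquare$

### C. The Rule

**Proposition 1.** *Suppose that $0<\alpha<1$, $\alpha\ge\alpha(\mathbb N)$ and $\ell\ge1$. Set $\beta=1/\alpha$ and $\Lambda=\ell+\log(4m^{m+4}/\alpha^2)$. Then $\|B^q\|\le e^{-\ell}$ whenever*
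$$\gamma q\ge4\ell+25(2m^4)^{\beta-1}d^\alpha\Lambda^{1-\alpha}. \tag{7}$$

**Proof of Proposition 1:** If $d<(2m^4)^\beta\Lambda$, then $d\le(2m^4)^{\beta-1}d^\alpha\Lambda^{1-\alpha}$. In this case (7) gives $\gamma q\ge4\ell+8d$, and Lemma 2 applies.

Otherwise $\eta=\gamma(\Lambda/d)^\alpha$ is admissible in Lemma 3, and $E=12(2m^2)^{\beta-1}\Lambda$. By (7), $q\eta\ge\Lambda+2E\ge1$. Lemma 3 and (3) then give
$$\|B^q\|\le 4m^{m+4}\alpha^{-2}e^{-\Lambda}=e^{-\ell}.\qquad\blacksquare$$

**Proof of the upper bounds in Theorems 1 and 2:** The mixed norm does not depend on the graph. In view of (2), it is enough to bound each $\|B_{\mathbb N}^q\|$ separately.

For Theorem 1 with $\alpha>0$, apply Proposition 1. For given $m$ only finitely many values of $\alpha$ occur, and $\Lambda/\ell$ is bounded for each of them. If $\alpha=0$, then $RB$ is symmetric, so $\|B^q\|_R=\rho(B)^q$. By (3), $\gamma q\ge\ell+m\log m$ suffices.

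For Theorem 2, take $\alpha=1-2/m\ge1/3$. The second term in (7) is at most $d^{1-2/m}\ell^{2/m}$ times
$$25\,(2m^4)^{2/(m-2)}\left(1+\log(36m^{m+4})\right)^{2/m}.$$
This factor tends to $25$ as $m\to\infty$, so it is bounded for $m\ge3$. $\blacksquare$

## V. Plants Which Need Many Steps

Both constructions produce triangular Toeplitz matrices. Let $J_\nu$ be the $\nu\times\nu$ matrix with ones on its first subdiagonal and zeros elsewhere. A *generating function* will mean a power series with nonnegative coefficients which sum to one.

**Lemma 4.** *If $f$ is a generating function and $0<r<1$, then $\|f(J_\nu)\|_2\ge f(r)-r^\nu$.*

**Proof of Lemma 4:** Write $f(z)=\sum_k f_kz^k$. Convexity of $k\mapsto r^k$ gives $r^k\le1-k/\nu+r^\nu$ for $k<\nu$, while $r^k\le r^\nu$ for $k\ge\nu$. Therefore
$$f(r)-r^\nu\le\sum_{k<\nu}f_k\left(1-\frac k\nu\right)=\frac1\nu\mathbf 1'f(J_\nu)\mathbf 1\le\|f(J_\nu)\|_2.\qquad\blacksquare$$

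We will also use the inequality
$$e^{-\ell/2}-e^{-2\ell}>e^{-\ell},\qquad\ell\ge1. \tag{8}$$

### A. $\mathbb N$ is constant

**Proof of the lower bound in Theorem 1:** Write $\phi=\phi(\mathbb N)$ and $\alpha=\alpha(\mathbb N)$. Set
$$\nu=\lfloor d/m\rfloor,\qquad T=(I-J_\nu)^\alpha,\qquad t=\max\left\{\tfrac12\ell,\ \tfrac14\nu^\alpha\ell^{1-\alpha}\right\}.$$
The matrix $T$ is real, and all of its eigenvalues equal $1$. The plan is to make $-T$ generate the slow part of the averaging.

First we show that
$$\|e^{-tT}\|_2>e^{-\ell}. \tag{9}$$
If $t=\ell/2$, this follows from $\rho(e^{-tT})=e^{-t}$. Otherwise $\alpha>0$. Then $1-(1-z)^\alpha$ is a generating function, and hence so is $\exp(-t(1-z)^\alpha)$. For $r=e^{-2\ell/\nu}$ we have $t(1-r)^\alpha\le\ell/2$, so (9) follows from Lemma 4 and (8).

Next we represent $T$ by means of $L$. For any complex vector $x$,
$$x^*Tx=\frac1{2\pi}\int_0^{2\pi}(1-e^{\imath\theta})^\alpha\Big|\sum_kx_ke^{\imath k\theta}\Big|^2d\theta\in\Sigma_\phi .$$
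Let $H=I/2$ if $\phi=0$, and otherwise let
$$H=\frac{e^{\imath\phi}T-e^{-\imath\phi}T'}{2\imath\sin2\phi}.$$
In the latter case $x^*Hx=\operatorname{Im}(e^{\imath\phi}x^*Tx)/\sin2\phi\ge0$. In both cases $H$ is Hermitian positive semidefinite and $T=2\operatorname{Re}(e^{\imath\phi}H)$, the real part being taken entrywise.

Take $u$ from Lemma 1 and put $Y_i=u_i(2H)^{1/2}$. Let $U_i$ be the real $2\nu\times\nu$ matrix obtained by stacking $\operatorname{Re}Y_i$ on $\operatorname{Im}Y_i$. Then $U_i'U_j=2\operatorname{Re}(\bar u_iu_jH)$, so
$$\sum_{i,j}L_{ij}U_i'U_j=T. \tag{10}$$

For small $\epsilon>0$, define
$$V_i=\begin{bmatrix}(I-\epsilon U_i'U_i-\epsilon^2I)^{1/2}\\ \sqrt\epsilon\,U_i\\ \epsilon\,e_i\otimes I_\nu\end{bmatrix},$$
where $e_i$ is the $i$th unit vector in $\mathbb R^m$. Each $V_i$ has orthonormal columns. The last block makes their ranges $\mathcal V_i$ linearly independent.

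By polar decomposition, there is an orthogonal matrix $Q$ for which $Qe^{-tT}$ is symmetric positive definite. Fix $\lambda\in(0,1)$ and put $a=\lambda e^\ell$. Independence of the $\mathcal V_i$ allows us to choose $A$ with $AV_i=aV_iQ$ for all $i$. Choose $C_i$ with kernel $\mathcal V_i$. Since this kernel is $A$-invariant, it is the unobservable space of $(C_i,A)$. The system is jointly observable, with $\bar n=m\nu\le d$, $\tilde A=aI_m\otimes Q$ and $\|\tilde A\|=\lambda e^\ell$.

Now
$$V_i'V_j=I+\epsilon\left(U_i'U_j-\tfrac12U_i'U_i-\tfrac12U_j'U_j\right)+O(\epsilon^2).$$
Hence $B=S\otimes I_\nu+\epsilon B_1+O(\epsilon^2)$. Using $S\mathbf 1=\mathbf 1$, $p'S=p'$ and (10), one finds
$$(p'\otimes I)B_1(\mathbf 1\otimes I)=\sum_{i,j}p_is_{ij}U_i'U_j-\sum_ip_iU_i'U_i=-T .$$
The matrix $S$ is primitive. It is therefore similar to $\operatorname{diag}\{1,F\}$ with $\rho(F)<1$, the first block corresponding to the projection $\mathbf 1p'$. In these coordinates $B$ is
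$$\begin{bmatrix}I-\epsilon T+O(\epsilon^2)&O(\epsilon)\\O(\epsilon)&F\otimes I+O(\epsilon)\end{bmatrix}.$$
At $\epsilon=0$ the diagonal blocks have disjoint spectra. By the implicit function theorem, a similarity of the form $I+O(\epsilon)$ removes the off-diagonal blocks, and it changes the diagonal blocks by $O(\epsilon^2)$.

Let $\epsilon\to0$, with $q=\lceil t/\epsilon\rceil$. Since the eigenvalues of $T$ equal $1$, we have $\gamma/\epsilon\to1$ and $\gamma q\to t$. Also $B^q\to\mathbf 1p'\otimes e^{-tT}$. By (9),
$$\rho(\tilde AB^q)\to a\,\rho(Qe^{-tT})=a\|e^{-tT}\|_2>\lambda .$$
Thus $q$ fails for all small $\epsilon$, and $\Gamma\ge t$. Finally, $d\le2m\nu$ gives $\ell+d^\alpha\ell^{1-\alpha}\le(2+8m)t\le9mt$. $\blacksquare$

### B. $\mathbb N$ changes with time

For the rings there is an exact construction, in which the gap is not small. From here on, $m\ge3$, $\alpha=1-2/m$ and $\omega=e^{2\pi\imath/m}$. Let
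$$\psi(z)=\kappa\int_0^z(1-s^m)^{-2/m}\,ds,$$
where $\kappa\le1$ is chosen so that $\psi(1)=1$. This is the Schwarz–Christoffel map of the unit disc onto the regular polygon with vertices $\omega^k$ [17]. It extends continuously to the unit circle, which it maps onto the polygon's boundary.

The binomial series shows that $\psi$ is a generating function, that $\psi(0)=0$, and that $\psi(\omega z)=\omega\psi(z)$. For $0<r<1$,
$$1-\psi(r)\le\int_r^1(1-s)^{-2/m}\,ds\le3(1-r)^\alpha. \tag{11}$$

The next proof uses barycentric coordinates, as does Mirman's dilation of a matrix whose numerical range lies in a triangle; see [18].

**Proposition 2.** *For each $n\geq1$ there are linearly independent subspaces $\mathcal V_1,\dots,\mathcal V_m$ of $\mathbb R^n$, with $\bar n=n$, such that after a permutation of coordinates*
$$B=\tfrac12\left(I+\psi(J_n)\right)$$
*on the forward ring. The matrix for the reversed ring is $B'$.*

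**Proof of Proposition 2:** Let $h$ be the function on the polygon's boundary which is affine on each side, equals $1$ at the vertex $1$, and vanishes at the other vertices. At a boundary point $\zeta$, the numbers $h(\omega^{-j}\zeta)$ are the weights expressing $\zeta$ as a convex combination of adjacent vertices. Consequently the function $f(z)=m\,h(\psi(z))$ on the unit circle satisfies
$$\frac1m\sum_{j=0}^{m-1}f(\omega^{-j}z)=1,\qquad\frac1m\sum_{j=0}^{m-1}\omega^jf(\omega^{-j}z)=\psi(z).$$
Let $f_k$ and $\psi_k$ denote Fourier coefficients, so that $\psi_k=0$ for $k\le0$. Comparing coefficients gives, with congruences modulo $m$,
$$f_0=1,\qquad f_k=0\ \text{ if }k\equiv0,\ k\ne0,\qquad f_k=\psi_k\ \text{ if }k\equiv1. \tag{12}$$

The function $f$ is continuous, nonnegative and not identically zero, and $f(\bar z)=f(z)$. Hence the $n\times n$ Toeplitz matrix $[f_{k-l}]$ is real, symmetric and positive definite. There is thus a basis $v_1,\dots,v_n$ of $\mathbb R^n$ with $v_k'v_l=f_{k-l}$.

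Let the columns of $V_i$ be the $v_k$ with $k\equiv i$. They are orthonormal by (12). On the forward ring, the entry of $B$ indexed by $v_k,v_l$ is $f_{k-l}/2$ if $k-l\equiv0$ or $1$, and is zero otherwise. By (12), this is the corresponding entry of $\frac12(I+\psi(J_n))$. Reversing the ring transposes $S$, and hence transposes $B$. $\blacksquare$

The matrix $\psi(J_n)$ is nilpotent, so every eigenvalue of $B$ equals $1/2$. On the other hand, $((1+\psi)/2)^q$ is a generating function, and $1-x/2\ge e^{-x}$ for $0\le x\le1$. Lemma 4 with $r=e^{-s/n}$, together with (11), gives
$$\|B^q\|_2\ge\exp\left(-3q(s/n)^\alpha\right)-e^{-s},\qquad s>0. \tag{13}$$

**Proof of the lower bound in Theorem 2:** Take $n=d$ in Proposition 2. Let $A=aI$ with $a=\lambda e^\ell$, and let $C_i$ have kernel $\mathcal V_i$. The system is jointly observable, $\tilde A=aI$, and $\gamma=1/2$.

When the rings alternate, the unobservable block of the error system over two measurement intervals is $a^2(B^q)'B^q$. Its spectral radius is $a^2\|B^q\|_2^2$. Thus $q$ fails if $\|B^q\|_2>e^{-\ell}$.

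This inequality holds for $q\le\ell$, because $\|B^q\|_2\ge2^{-q}$. It holds for $q\le d^\alpha\ell^{1-\alpha}/12$ by (13) with $s=2\ell$, and (8). So every positive integer up to
$$q_0=\max\{\ell,\ d^\alpha\ell^{1-\alpha}/12\}$$
fails. Since $q_0\geq1$,
$$\Gamma\ge\tfrac12\lfloor q_0\rfloor\ge\tfrac14q_0\ge\tfrac1{52}\left(\ell+d^\alpha\ell^{1-\alpha}\right).\qquad\blacksquare$$

**Corollary 1.** *For $m\ge3$ and every $n$, there is a jointly observable system with $A=\frac32I_n$ and the following properties. On either fixed ring, $q=1$ works for every $\lambda\in(3/4,1)$. When the rings alternate, the error system is exponentially unstable for every $q\le n^{1-2/m}/30$ and all gains $K_i$.*

**Proof of Corollary 1:** Use the subspaces of Proposition 2. On either ring, $\rho(\tilde AB)=3/4$. For the stated $q$, (13) with $s=3$ gives $\|B^q\|_2\ge e^{-0.3}-e^{-3}>2/3$. $\blacksquare$

## VI. Products of Projections

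For a product $M$ of two orthogonal projections, $\rho(M)=\|M\|_2^2$; see [19]. For three or more projections the two quantities separate, and the preceding results determine by how much.

**Corollary 2.** *For each $m\ge3$ there is a constant $k_m$ such that every product $M=P_m\cdots P_1$ of orthogonal projections on $\mathbb R^n$ satisfies*
$$1-\rho(M)\le k_m\,n^{1-2/m}\left(1-\|M\|_2\right).$$
*For every $n$ there is a nilpotent such product with $1-\|M\|_2\le27m\,n^{-(1-2/m)}$. The exponent is therefore sharp.*

**Proof of Corollary 2:** Let $\mathcal V_i$ be the range of $P_i$. If the ranges have a nonzero intersection, both sides of the inequality vanish. If some range is zero, then $M=0$ and $k_m\geq1$ suffices. Exclude these cases.

On the forward ring, $B=\frac12(I+Z)$, where the only nonzero blocks of $Z$ are $Z_{i,i-1}=V_i'V_{i-1}$. The matrix $Z^m$ is block diagonal, and each block has the same nonzero eigenvalues as $M$. Thus $\rho(Z)^m=\rho(M)$, and
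$$\gamma=1-\rho(B)\ge\frac{1-\rho(M)}{2m}.$$
Apply Proposition 1 with $d=mn$ and $\ell=1$. It gives $\|B^q\|\le e^{-1}$ for some $q=O(n^\alpha/\gamma)$, where the constant depends only on $m$. For $X=I-B$, the Neumann series then yields
$$\|X^{-1}\|_2\le\sqrt m\,\|X^{-1}\|\le2\sqrt m\,q. \tag{14}$$

Let $H=(X+X')/2$. With $y_i=V_ix_i$ and cyclic indices, $x'Hx=\frac14\sum_i\|y_i-y_{i-1}\|_2^2$. Hence $H$ is positive definite. Write $X=H^{1/2}(I+K)H^{1/2}$ with $K$ skew-symmetric. Since $R=I/m$ on a ring, Lemma 1 gives $\|K\|_2\le\cot(\pi/m)$. The symmetric part of $X^{-1}$ is
$$H^{-1/2}(I+K'K)^{-1}H^{-1/2}\ge\sin^2(\pi/m)\,H^{-1}.$$
By (14), the least eigenvalue $\sigma$ of $H$ satisfies $\sigma\ge\sin^2(\pi/m)/(2\sqrt m\,q)$.

Choose a unit vector $y_1\in\mathcal V_1$ with $\|My_1\|_2=\|M\|_2$, and set $y_i=P_iy_{i-1}$ for $2\le i\le m$. By Pythagoras' theorem,
$$\sum_{i=2}^m\|y_i-y_{i-1}\|_2^2=1-\|M\|_2^2 .$$
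By Cauchy–Schwarz, $\|y_1-y_m\|_2^2$ is at most $m-1$ times this sum. The corresponding vector $x$ has norm at least one, so
$$\sigma\le x'Hx\le\tfrac m2\left(1-\|M\|_2\right).$$
The bounds on $\sigma$, $q$ and $\gamma$ together prove the inequality.

For sharpness, use the subspaces of Proposition 2. Then $Z=\psi(J_n)$ is nilpotent, and so is each of the $m$ cyclic rearrangements of $P_m\cdots P_1$. The matrix $Z^{m-1}$ has at most one nonzero block in each block row and column, and the norms of these blocks are the norms of the rearrangements. Relabel the subspaces cyclically so that $\|M\|_2=\|Z^{m-1}\|_2$.

Let $k=\lfloor n^\alpha/(12m)\rfloor$. If $k=0$, the claimed bound is trivial. Otherwise, apply Lemma 4 to $\psi^{k(m-1)}$ with $r=e^{-2/n}$. By (11),
$$\|M\|_2^k\ge\|Z^{k(m-1)}\|_2\ge1-6kmn^{-\alpha}-e^{-2}>\tfrac13 .$$
Since $k\geq n^\alpha/(24m)$, it follows that $1-\|M\|_2\le(\log3)/k\le27mn^{-\alpha}$. $\blacksquare$

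## VII. Concluding Remarks

The number of averaging steps in the observer of [1] can be chosen from a spectral gap. On every graph which is not undirected, a correct rule must also include a fractional power of the dimension, and that power is set by the Laplacian's essential phase.

The lower bounds are worst-case statements about this observer, with its orthogonal projections and equal neighbor weights. They do not apply to other estimators, such as the one in [5]. The plants used for Theorem 1 have gaps tending to zero, whereas those used for Theorem 2 have gap $1/2$. No attempt has been made to optimize the constants. For a general set of graphs only upper bounds have been given, and the exact exponent of such a set is left open.
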